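# Quickest Change Detection with Battery-Constrained Experiment Design: The Optimal Delay Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quickest change detection problem is considered in which several experiments draw on rechargeable resources that may never be overdrawn. The post-change law lies in a finite or compact family, which need not have a least favorable member. With $\gamma$ denoting the average run length to false alarm, capacities are proportional to $\log\gamma$, and recharge rates are constant or polynomially small in $\gamma$. The set of worst-case delays that one policy can attain simultaneously over the family is determined to first order. It is described by an explicit linear program and attained by a tiered CUSUM algorithm. Not knowing the post-change law costs nothing when all recharge rates are constant. It can cost an arbitrarily large factor once a single resource recharges slowly.

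## I. Introduction

In quickest change detection (QCD), the law of the observations changes at an unknown time, and an alarm should follow quickly while false alarms stay rare. In Lorden's formulation [1], the cumulative sum (CUSUM) algorithm [2] is optimal [3]. Its delay is asymptotic to $\log\gamma/I$, where $\gamma$ is the average run length to false alarm and $I$ is the Kullback–Leibler (KL) divergence.

Costly observations have been modeled in two ways. The first bounds the average use of each experiment before the change. This was done for one experiment in [4], for two in [5], and for any number in [6]. Lubenia and Banerjee [7] allow unknown post-change laws that have least favorable laws (LFLs) in the sense of [8]. They obtain the minimax delay $\log\gamma/I_m$, where $I_m$ is the largest KL divergence of an LFL. This answer involves neither the budgets nor the other experiments, because an average constraint permits bursts of any length. Cao [9] shows that an average budget of order $1/\log\gamma$ does cause a first-order loss.

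The second model is a battery, which restricts every sample path. Geng and Lai [10] treat one sensor with known laws, random energy arrivals and a battery of fixed size. The optimal delay is then asymptotic to $\log\gamma/(pI)$, where $p$ is the sustainable sampling rate.

When there is no budget, an unknown post-change parameter from a finite set costs nothing to first order [11].

In this paper, we solve the battery-constrained problem to first order for any number of experiments and resources, with an unknown post-change law. Theorems 5 and 6 identify all delay profiles that a single policy can attain. They have three consequences.

- If an LFL exists, designing for it is minimax. The minimax delay depends on the budgets and on the lower-quality experiments. The formulas of [7] and [10] are the limits of large and small capacity.
- If all recharge rates are constant, one policy is optimal for every post-change law at once.
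- If some resource recharges slowly, this can fail by an arbitrarily large factor, even for two laws that are easy to tell apart.

To see why the last case arises, consider a microphone and a camera, where the camera can be used only rarely. A quiet intruder is found fastest by emptying the microphone's battery until there is enough evidence to justify the camera. A hidden intruder must be found by the microphone alone. Noise sometimes imitates the quiet intruder, and the hidden one may arrive just then.

Several ingredients are classical. The constraint is the leaky bucket of [12]. Estimating the law before selecting experiments goes back to Chernoff [13]. Our linear program is an adjustable robust program in the sense of [14]. The converse starts from Lai's choice of a window with few false alarms [15]. It also uses the principle that $T$ samples of noise imitate any pattern carrying fewer than $\log T$ nats [16], [17]. The new steps are a version of this principle for nested patterns under adaptive sampling, and an algorithm that counts spent resources as evidence until they are recharged.

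Section II states the problem. Section III gives the linear program, the algorithm and examples. Section IV proves optimality, and Section V concludes.

## II. Problem Formulation

At time $n$, the decision-maker selects $S_n\in\{0,1,\dots,m\}$, where $0$ means that no experiment is performed. If $S_n=i\ge1$, then given the past, the observation $X_n$ has density $f_i$ for $n<\nu$ and $g_i$ for $n\ge\nu$. The $f_i$ are known. The *environment* $G=(g_1,\dots,g_m)$ belongs to a known set $\mathcal G$, which need not be a product. We write
$$\ell_i^G=\log(g_i/f_i),\qquad I_i(G)=D(g_i\Vert f_i),$$
and set both to zero for $i=0$.

Let $\mathcal F_n$ be the record up to time $n$, including any randomization. A policy $\Psi$ consists of $\mathcal F_{n-1}$-measurable choices $S_n$ and a stopping time $\tau$, with $S_n=0$ for $n>\tau$. As in [7], the metrics are
$$\mathsf{WADD}_G(\Psi)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathsf E_\nu^G[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad \mathsf{ARLFA}(\Psi)=\mathsf E_\infty[\tau].$$

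There are finitely many resources. Experiment $i$ consumes $c_{ji}\ge0$ units of resource $j$, and $c_{j0}=0$. Resource $j$ has capacity $B_j$, starts full, and gains $\beta_j$ per slot. Its deficit must satisfy, on every sample path,
$$Z_0^j=0,\qquad Z_n^j=(Z_{n-1}^j+c_{j,S_n}-\beta_j)^+\le B_j.\tag{1}$$
Equivalently, any $n$ consecutive slots consume at most $\beta_jn+B_j$. When $C=(c_{ji})$ is the identity matrix, (1) implies the average constraints of [7]. A policy is *feasible* if it satisfies (1) and $\mathsf{ARLFA}\ge\gamma$.

We put $A=\log\gamma$ and let $\gamma\to\infty$ with
$$B_j=b_jA,\qquad \beta_j=\bar\beta_j\gamma^{-a_j},$$
where $b_j,\bar\beta_j>0$ and $0\le a_j<1$ are fixed. Let $\beta^0_j=\lim\beta_j$. This equals $\bar\beta_j$ if $a_j=0$, and zero otherwise.

**Definition 1.** A profile $t\in(0,\infty)^{\mathcal G}$ is *achievable* if there are feasible policies $\Psi_\gamma$ with
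$$\limsup_{\gamma\to\infty}\ \mathsf{WADD}_G(\Psi_\gamma)/A\le t_G\quad\text{for every }G\in\mathcal G.$$

**Definition 2.** An environment $\bar G\in\mathcal G$ is an *LFL* if, for all $i$ and $G$, the variable $\ell_i^{\bar G}(X)$ is stochastically at least as large under $g_i$ as under $\bar g_i$.

Our problem is to find all achievable profiles. The robust problem corresponds to constant profiles.

## III. QCD Algorithms with Battery-Constrained Experiment Design

The following assumption is in force through Theorem 5.

**Assumption 1.** The set $\mathcal G$ is finite. For all $G$ and $i$, we have $g_i\ll f_i$, and $\ell_i^G$ has a finite second moment under $g_i$. The case $g_i=f_i$ is allowed.

### A. The Linear Program

Let $0=\alpha_1<\dots<\alpha_K$ be the distinct values among $0$ and the $a_j$. Put $\alpha_{K+1}=1$ and $d_k=\alpha_{k+1}-\alpha_k$. Resource $j$ has *tier* $k$ if $a_j=\alpha_k$. The tier of an experiment is the highest tier of a resource it consumes, or $1$ if it consumes none.

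The $A$ nats needed for an alarm will be collected in $K$ *stages*. Stage $k$ collects $d_kA$ nats using experiments of tier at most $k$. Let $G^{(k)}$ be the restriction of $G$ to these experiments. We call such a restriction a *label* of stage $k$.

A *script* $h$ is a sequence of *rounds* and has a set $W(h)$ of finished stages. The empty script has $W=\varnothing$. A script is *complete* if $W(h)=\{1,\dots,K\}$. Otherwise its next round has stage $k$, the least stage not in $W(h)$. That round is specified by any label $\lambda$ of stage $k$ and any *pause order* $r\in\{0,\dots,k-1\}$. The extended script has
$$W(h,\lambda,r)=(W(h)\cup\{k\})\setminus\{1,\dots,r\}.$$

A round represents a period in which the data look like $\lambda$. A pause of order $r\ge1$ represents a subsequent quiet period that recharges tiers $1,\dots,r$ and no others. Order $0$ means no pause. Every round increases $\sum_{k\in W}2^{k-1}$, so a script has fewer than $2^K$ rounds.

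**Definition 3.** A *plan* for $t$ assigns sample counts $x=x(h,\lambda)\in\mathbb R_+^m$ and a duration $u=u(h,\lambda)$ to each incomplete script $h$ and each label $\lambda$ of its next stage $k$. It must satisfy three conditions.

**(P1) Information.** We have $x_i=0$ for experiments of tier above $k$, and
$$\sum_i x_i\le u,\qquad \sum_i x_iI_i(\lambda)\ge d_k.$$

**(P2) Resources.** We have
$$z(h,\lambda):=\big(z(h)+Cx-\beta^0u\big)^+\le b.$$
Here $z(\varnothing)=0$, and $z(h,\lambda,r)$ is $z(h,\lambda)$ with the coordinates of tier at most $r$ set to zero.

**(P3) Delay.** For any incomplete $h$ and any $G$, complete $h$ using labels $G^{(k)}$ and no pauses. The durations of the added rounds sum to at most $t_G$.

Let $\mathcal T$ be the set of profiles that have a plan. Replacing the equality in (P2) by "$\ge$" does not change $\mathcal T$. Hence $\mathcal T$ is a polyhedron, and membership in it is a finite linear program.

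### B. The Tiered CUSUM Algorithm

The *watch schedule* performs each tier-1 experiment once every $w$ slots and otherwise idles. Let $p$ be its vector of sampling rates, and fix $w\ge m$ so large that $Cp\le\beta^0/2$. With $\bar c=\max_j\sum_ic_{ji}$, any $n$ consecutive watch slots consume at most $\beta_j^0n/2+\bar c$ of a tier-1 resource $j$. They consume no other resource.

Fix a plan for $t$. Applying (P1) and (P3) to the empty script shows that $\sum_ip_iI_i(G)$ is bounded away from zero. Choose $\kappa$ with $\kappa\sum_ip_iI_i(G)\ge4$ for all $G$. For $\varepsilon\in(0,1)$, replace every $(x,u)$ by
$$\big((1-\varepsilon)x+\kappa\varepsilon p,\ u+\kappa\varepsilon\big).$$
The result is a plan for $t+K\kappa\varepsilon$ that satisfies
$$\sum_ix_iI_i(\lambda)\ge(1+3\varepsilon)d_k,\qquad z\le(1-\varepsilon)b.\tag{2}$$

The algorithm uses this modified plan. Let $\bar u$ be its largest duration. Choose an integer $N$ with
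$$(N-1)(1+2\varepsilon)>N,\qquad 2\bar c\,\bar u/N<\varepsilon\min_jb_j,\tag{3}$$
and define thresholds and timers by
$$\theta_k=(1+2\varepsilon)d_kA/N,\qquad M_k=\lceil A^2\gamma^{\alpha_k}\rceil.$$

**Algorithm 1 (Tiered CUSUM).** Keep $N$ scripts, initially empty. For each $G$, keep the statistic
$$D_0^G=0,\qquad D_n^G=\big(D_{n-1}^G+\ell_{S_n}^G(X_n)\big)^+.$$

1. *Watch.* Follow the watch schedule for one slot.
2. *Reset.* Find the largest $r\in\{0,\dots,K\}$ such that, for each $1\le q\le r$, none of the last $M_q$ slots belonged to a move (Step 4) of stage at least $q$. If $r\ge1$, make a *reset of order $r$*. That is, in every script, delete the trailing rounds of stage at most $r$, and raise the pause order of the last remaining round, if any, to at least $r$.
3. *Trigger.* Let $k$ be the least stage that is unfinished in some script, and let $h$ be the first such script. If $\max_GD_n^G<\theta_k$, go to Step 1.
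4. *Move of stage $k$.* Set all $D^G$ to zero, and continue updating them during the following steps.
   - (a) Perform each experiment of tier at most $k$ exactly $\lceil\sqrt A\rceil$ times. Let $\lambda$ be the maximum likelihood label for these samples.
   - (b) Spend $\lceil u(h,\lambda)A/N\rceil$ slots performing each experiment $i$ exactly $\lfloor x_i(h,\lambda)A/N\rfloor$ times, and otherwise idling.
   - (c) Append the round $(\lambda,0)$ to $h$.
5. If all scripts are complete, stop and declare a change. Otherwise go to Step 3.

**Remark 1.** A round of stage at most $r$ affects neither the stages nor the coordinates of $z$ above tier $r$. A reset of order $r$ therefore removes $1,\dots,r$ from each $W(h)$ and zeroes the coordinates of $z(h)$ of tier at most $r$. It leaves the rest of $W(h)$ and $z(h)$ unchanged.

### C. Examples

In these examples $C$ is the identity. All the stated divergences can be realized by Gaussian mean shifts.

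**Example 1 (Weak experiments matter).** For $K=1$ and one environment, the least $t\in\mathcal T$ is the least $t$ with
$$\max\Big\{\sum_ix_iI_i:\ \sum_ix_i\le t,\ \ 0\le x_i\le\beta_it+b_i\Big\}\ge1.$$
If $I_m$ is strictly the largest divergence, the value $1/I_m$ of [7] is attained exactly when $b_m\ge(1-\beta_m)/I_m$. If $\sum_i\beta_i\le1$, the value tends to $1/\sum_i\beta_iI_i$ as $b\to0$.

The Gaussian example of [7] has $I=(1/8,9/32,1/2)$ and $\beta=(0.25,0.15,0.15)$. With every $b_i=1/2$, the optimum is about $3.68$. Using only the best experiment gives $10$.

**Example 2 (An unknown law can be very costly).** Let $a=(0,\frac12)$, $b=(\frac12,\frac12)$ and $\beta_1=\beta<1$. Let $G$ and $G'$ have divergence vectors $(1,1)$ and $(2,0)$. Then
$$\mathcal T=\Big\{t:\ t_G\ge1,\quad t_{G'}\ge\tfrac12,\quad t_G+t_{G'}\ge\tfrac12+\tfrac1{4\beta}\Big\}.$$

The first two bounds follow from (P1). For the third, consider a stage-1 round for $G$ of duration $u$, followed by a stage-2 round for $G'$ of duration $u'$. Together they need $3/4$ units of experiment 1, so $3/4-\beta(u+u')\le1/2$. Also $t_G\ge u+1/2$ and $t_{G'}\ge u'$.

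Conversely, take $u=t_G-1/2$ and $u'=t_{G'}$ in these two rounds. Let rounds after a pause copy the plan at the empty script. In all remaining rounds, sample continuously, using experiment 2 for $G$ and experiment 1 for $G'$. This is a plan.

Each environment alone has optimal delay at most $(1+o(1))\log\gamma$. For the pair, the minimax coefficient exceeds $1/(8\beta)$.

**Example 3 (Pauses cannot be omitted).** Let $a=(0,0,\frac13,\frac13,\frac23)$, $b=(\frac13,\frac13,\frac13,\frac23,\frac13)$ and $\beta_1=\beta_2=\beta$. Let $G,G',G''$ have divergence vectors
$$(1,0,0,1,0),\qquad(0,1,1,0,1),\qquad(3,0,3,0,0).$$
If scripts had no pauses, the profile $(1,1,1)$ would be feasible, by these choices:

- For $G$, use experiment 1 in stage 1 and experiment 4 afterwards.
- For $G'$, use experiment 2 in stage 1 and experiment 5 in stage 3. In stage 2, use experiment 3 if the first round was for $G'$, and experiment 2 otherwise.
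- For $G''$, use experiment 3 if the first round was for $G$, and experiment 1 otherwise.

Now consider the script $G',G'$, pause, $G,G''$. Its first two rounds leave at most $\beta t_{G'}$ units of experiment 3. Its third round leaves at most $\beta(t_G+t_{G''})$ units of experiment 1 available to the fourth. The fourth needs $1/9$ units of these two experiments together. Hence $t_G+t_{G'}+t_{G''}\ge1/(9\beta)$.

## IV. Optimality of the Tiered CUSUM Algorithm

We begin with the lower bound, which applies to all policies.

**Theorem 1.** Suppose that, along some sequence $\gamma\to\infty$, feasible policies satisfy $\limsup\mathsf{WADD}_G/A\le t_G$ for all $G$. Then $t\in\mathcal T$.

The proof plays each script against the policy. A script with pauses can contain more than $A$ nats, so a single change of measure cannot exclude an alarm. Lemma 1 below overcomes this.

Fix $0<\eta<\min_kd_k$, and put
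$$T_0=\lceil A^2\rceil,\qquad T_r=\lceil\gamma^{\alpha_{r+1}-\eta/2}\rceil\quad(1\le r\le K).$$
A *node* is a time together with the record up to that time. A policy induces the following Markov kernels on nodes.

- $U[T]$ runs the policy on pre-change data for a number of slots that is uniform on $\{1,\dots,T\}$. We write $U_r=U[T_r]$ for $r\ge1$, and $U_0$ is the identity.
- For a label $\lambda$ of stage $k$, $R_\lambda$ runs the policy on data from $\lambda$. It ends at the first node, possibly the initial one, at which one of the following holds:
  - (a) the sum of $I_{S_n}(\lambda)$ over the run has reached $(d_k-\eta)A$;
  - (b) the alarm has been raised;
  - (c) $T_0$ slots have elapsed;
  - (d) the next experiment has tier above $k$.

Products of kernels are written in time order. For a set $E$ of nodes, $QE$ denotes the probability that the kernel $Q$ ends in $E$. Likewise, $H_TE$ denotes the probability of visiting $E$ within $T$ slots on pre-change data. Both are functions of the initial node.

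A run of $R_\lambda$ contains $O(A)$ samples with a nonzero log-likelihood ratio. Its total log-likelihood ratio is therefore at most $(d_k-\eta)A+O(1)$ plus a martingale term of variance $O(A)$. Chebyshev's inequality and a change of measure give, for fixed $\delta>0$ and large $\gamma$,
$$R_\lambda E\ge\delta\quad\Longrightarrow\quad H_{T_0}E\ge\tfrac\delta2\,\gamma^{-d_k+3\eta/4}.\tag{4}$$

A *block* of order $0$ is the identity kernel. A block of order $r\ge1$ is a product
$$\Pi=\Pi'R_\lambda U_{r'}\Pi'',\tag{5}$$
where $\Pi'$ has order $r-1$, $\lambda$ has stage $r$, and $\Pi''$ has order $r'<r$.

**Lemma 1.** Fix $\delta>0$. For all large $\gamma$, the following holds for every policy, every block $\Pi$ of order $r\ge1$, every integer $T\ge T_r/A^2$, every set $E$ and every initial node:
$$U[T]\Pi E\ge\delta\quad\Longrightarrow\quad H_{2T}E\ge\delta/64.$$
In particular,
$$U[T]\Pi E\le\delta+(64/\delta)H_{2T}E.\tag{6}$$

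*Proof.* We use induction on $r$, for all $\delta$ simultaneously. The choice of time scales gives
$$T/T_{r-1}\ge\gamma^{d_r-\eta/2}/(2A^4).\tag{7}$$
The kernels $U[T]$ and $U[T]U_{r-1}$ differ by at most $T_{r-1}/T$ in total variation. By (5), the hypothesis thus implies
$$U[T]\,(U_{r-1}\Pi')\,R_\lambda\,(U_{r'}\Pi'')E\ge\delta/2.$$
Define
$$E_1=\{U_{r'}\Pi''E\ge\delta/4\},\quad E_2=\{R_\lambda E_1\ge\delta/8\},\quad E_3=\{U_{r-1}\Pi'E_2\ge\delta/16\}.$$
A $[0,1]$-valued variable with mean at least $2y$ is at least $y$ with probability at least $y$. Three applications of this fact give $U[T]E_3\ge\delta/16$.

Now run the policy on pre-change data. From $E_3$, it reaches $E_2$ within $2T_{r-1}$ slots with probability bounded below by a constant. The same holds for reaching $E$ from $E_1$. Both statements follow from the induction hypothesis, and are trivial for blocks of order $0$. The passage from $E_2$ to $E_1$ is covered by (4). By the strong Markov property, from any node of $E_3$ the set $E$ is reached within $5T_{r-1}$ slots with probability at least
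$$\pi=c(\delta)\,\gamma^{-d_r+3\eta/4},\qquad c(\delta)>0.$$

With probability at least $\delta/32$, at least $\delta T/32$ of the next $T$ nodes lie in $E_3$. Start a trial at the first visit to $E_3$. Start each further trial at the first visit at least $5T_{r-1}$ slots after the previous start. On the event just described, at least $L=\lfloor\delta T/(160T_{r-1})\rfloor$ trials start within $T$ slots, and these all end within $2T$ slots.

The probability that $L$ trials start and all miss $E$ is at most $(1-\pi)^L$. By (7), $L\pi\to\infty$. Hence $H_{2T}E\ge\delta/32-o(1)$. ∎

*Proof of Theorem 1.* There is a time $s$ with $\mathsf P_\infty(\tau>s)>0$ and
$$\mathsf P_\infty(\tau\le s+2T_K\mid\tau>s)\le4T_K/\gamma.\tag{8}$$
Otherwise a geometric bound would give $\mathsf E_\infty[\tau]\le\gamma/2$. To play a script, draw the node at time $s$ from $\mathsf P_\infty(\cdot\mid\tau>s)$ and apply $U_K$. Then apply $R_\lambda U_r$ for each round $(\lambda,r)$ in turn.

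*Step 1: Scripts are blocks.* Start from a script with $W\cap\{1,\dots,r\}=\varnothing$. The rounds until $W$ first contains $\{1,\dots,r\}$ form a block of order $r$. Indeed, by induction, a block of order $r-1$ finishes the lower stages. A round of stage $r$ follows, with some pause order $r'$. A block of order $r'$ then restores the stages that the pause removed.

Thus a complete script is a block of order $K$. The same induction shows that every round of stage $k$ is the last factor in a consecutive product $U_r\Pi'R_\lambda$, where $r\ge k$ and $\Pi'$ has order $k-1$.

*Step 2: Durations.* Complete a script $h$ with labels $G^{(k)}$ and no pauses. Because of ending (d), every observation in the added rounds has its law under $G$. The law of their initial node, restricted to any given time, is absolutely continuous with respect to $\mathsf P_\infty$. Because of ending (b), their expected total duration is therefore at most $\mathsf{WADD}_G=O(A)$. By Markov's inequality, ending (c) has probability $o(1)$ in every round.

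*Step 3: No alarm.* Let $E$ be the absorbing set of nodes at which the alarm has been raised. Apply (6) to a complete script with $T=T_K$, and average using (8). The probability of an alarm is at most $\delta+o(1)$ for every $\delta>0$. Every script has a completion, so ending (b) has probability $o(1)$ in every round.

*Step 4: No experiment of a higher tier.* Consider a round of stage $k<K$, and write it as the last factor of $U_r\Pi'R_\lambda$. Let $E$ be the set of nodes whose next experiment has tier above $k$. By (1), any $n$ consecutive slots contain $O(A+n\gamma^{-\alpha_{k+1}})$ such nodes. With $T=\lceil T_k/A^2\rceil$, it follows that
$$U_r(H_{2T}E)\le\frac{2T+1}{T_r}\,O\big(A+T_r\gamma^{-\alpha_{k+1}}\big)=o(1).$$
The kernels $U_r$ and $U_rU[T]$ differ by $o(1)$, and $\Pi'R_\lambda$ is a block of order $k$. So (6) gives $U_r\Pi'R_\lambda E=o(1)$. Ending (d) therefore has probability $o(1)$.

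*Step 5: The plan.* Play $h$ and then a round with label $\lambda$. Let $x(h,\lambda)$ and $u(h,\lambda)$ be the expected sample counts and duration of that round, divided by $A$. These are bounded by Step 2, so we may pass to a convergent subsequence.

Step 2 gives (P3) in the limit. By Steps 2–4, every round reaches ending (a) with probability tending to one. This gives (P1) with $d_k-\eta$ in place of $d_k$.

The deficit after a round is nonnegative, is at most $bA$, and is at least the initial deficit plus consumption minus recharge. During a pause of order $r\ge1$, a resource of tier above $r$ gains at most $\beta_jT_r=o(1)$. By induction along the script, the limits of the expected deficits divided by $A$ dominate $z(h,\lambda)$. This proves (P2).

Finally, let $\eta\to0$ and take another convergent subsequence. ∎

We next show that Algorithm 1 is feasible. In Theorems 2–4, the plan, $\varepsilon$ and $N$ are fixed.

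**Theorem 2.** For all large $\gamma$, Algorithm 1 satisfies $\mathsf{ARLFA}\ge\gamma$.

*Proof.* Put $\Lambda=|\mathcal G|M_1$ and $\pi_k=(2^k\Lambda e^{-\theta_k})^{N-1}$. By (3),
$$\pi_k=o(\gamma^{-d_k}).\tag{9}$$

Condition on the record at the start of any move. Let $k'$ be the least stage $\ge k$ that will be unfinished in some script after this move. If there is none, put $\theta_{k'}=\infty$. We claim that
$$\mathsf P_\infty\big(\text{another move of stage}\ge k\text{ precedes the next reset of order}\ge k\big)\le2^k\Lambda e^{-\theta_{k'}}.\tag{10}$$

For $k=1$, some $D^G$ must reach $\theta_{k'}$ within $2M_1$ slots of being set to zero. Likelihood ratios are nonnegative martingales under $\mathsf P_\infty$. Ville's inequality, summed over $G$ and over starting times, gives (10).

Suppose (10) holds for $k-1$. Consider the period until the next move of stage at least $k$ or reset of order at least $k$. The value $k'$ does not change during this period. The event in (10) can occur in two ways.

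First, it may occur before any reset of order $k-1$. Apply the induction hypothesis at the current move, or, if stage $k-1$ is still unfinished, at the move that finishes it in the last script. This case has probability at most $2^{k-1}\Lambda e^{-\theta_{k'}}$.

Second, it may occur after a reset of order $k-1$. Call the first stage-$(k-1)$ move after such a reset an *opening* move. Some opening move must be followed by $N-1$ more moves of stage $k-1$ and one of stage $k'$, with no intervening reset of order at least $k-1$. For a given opening move, this has conditional probability at most $\pi_{k-1}2^{k-1}\Lambda e^{-\theta_{k'}}$.

It remains to count opening moves. Each is at least $M_{k-1}$ slots before the next reset of order $k-1$. All resets of order exactly $k-1$ occur within $M_k$ slots of the end of the current move, since later ones would have higher order. There are thus at most $1+M_k/M_{k-1}\le3\gamma^{d_{k-1}}$ opening moves. By (9), the second case is also bounded by $2^{k-1}\Lambda e^{-\theta_{k'}}$. This proves (10).

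Now divide the moves of stage $K$ into groups separated by resets of order $K$. Successive groups start at least $M_K$ slots apart. An alarm requires a group of $N$ moves. By (10), a group that has started reaches this size with probability at most $\pi_K$. With $L=\lceil\gamma^{d_K}\rceil$, we obtain
$$\mathsf P_\infty(\tau\le LM_K)\le L\pi_K=o(1).$$
Since $LM_K\ge A^2\gamma$, the theorem follows. ∎

**Theorem 3.** For all large $\gamma$, Algorithm 1 satisfies (1) on every sample path.

*Proof.* Fix a resource $j$ of tier $q$, and suppose that (1) holds before time $n$. Let $n_0$ be the time of the last reset of order at least $q$ before $n$, or $0$ if there is none. In the $M_q$ slots before such a reset, only the watch schedule can have used the resource. Since $\beta_jM_q/2\ge B_j$, we have $Z^j_{n_0}\le\bar c$.

It suffices to bound consumption minus recharge over any interval $(s,n]$ with $s\ge n_0$. Define
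$$Y=\frac AN\sum_hz_j(h),$$
where the sum runs over the $N$ current scripts. By (2), $0\le Y\le(1-\varepsilon)b_jA$. By Remark 1, resets of order below $q$ do not change $Y$. Moves of stage below $q$ neither change $Y$ nor consume the resource.

At most $NK$ moves of stage at least $q$ occur in the interval, since none of them is undone there. For each such move lying entirely in the interval, (P2) bounds consumption minus recharge by the increment of $Y$ plus $O(\sqrt A)$. These increments telescope.

At most two moves overlap the interval partly, and each consumes at most $\bar c\,\bar uA/N+O(\sqrt A)$. Watch slots matter only if $q=1$. In that case there are at most $NK+1$ stretches of them, each contributing at most $\bar c$. Therefore
$$Z_n^j\le(1-\varepsilon)b_jA+2\bar c\,\bar uA/N+O(\sqrt A),$$
which is at most $B_j$ by (3). ∎

We now bound the delay.

**Theorem 4.** For every $G$, Algorithm 1 satisfies
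$$\limsup_{\gamma\to\infty}\frac{\mathsf{WADD}_G}{A}\le t_G+K\kappa\varepsilon+\frac{\bar u+K\kappa}{N}.$$

*Proof.* Start from any state of the algorithm, with all subsequent data drawn from $G$. A move in progress ends within $\bar uA/N+O(\sqrt A)$ slots. For each later watch stretch or move, the following statements have conditional probability $1-o(1)$, uniformly in the state.

(i) A watch stretch lasts at most $\lceil\kappa A/N\rceil$ slots. Over that many slots, the sum of the $\ell^G$ has mean at least $4A/N-O(1)$ and variance $O(A)$. Every threshold is at most $3A/N$.

(ii) A move of stage $k$ selects the label $G^{(k)}$. This is consistency of maximum likelihood over a finite set.

(iii) A move of stage $k$ with this label ends with $D^G\ge\theta_k$. By (2), the sum of the $\ell^G$ in Step 4(b) has mean at least $(1+3\varepsilon)d_kA/N-O(1)$, and its variance is $O(A)$.

While these statements hold, no reset occurs after the first new move starts, because watch stretches are shorter than $M_1$. The alarm then comes within $NK$ moves. By a union bound, all the statements hold until the alarm with probability $1-o(1)$.

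On this event, the stages of the new moves are nondecreasing. By (iii), moves of the same stage follow one another without a gap, so there are at most $K$ watch stretches. Each script is completed with labels $G^{(k)}$ and no pauses. By (P3), the new moves for one script take at most $(t_G+K\kappa\varepsilon)A/N+O(\sqrt A)$ slots.

Thus, from every state, the alarm comes within
$$d=\Big(t_G+K\kappa\varepsilon+\frac{\bar u+K\kappa}{N}\Big)A+O(\sqrt A)$$
slots with probability $1-o(1)$. Applying this bound every $d$ slots gives an expected delay of at most $d/(1-o(1))$. ∎

These results combine to give the main theorem.

**Theorem 5.** Under Assumption 1, a profile $t$ is achievable if and only if $t\in\mathcal T$.

*Proof.* Necessity is Theorem 1. For sufficiency, apply Theorems 2–4, letting $\varepsilon\to0$ and $N\to\infty$ sufficiently slowly with $\gamma$, subject to (3). ∎

The characterization extends to compact families. These include Gaussian means in compact intervals, as in [7].

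**Theorem 6.** Let $\mathcal G$ be compact in the metric $\max_i\|g_i-g_i'\|_1$. Suppose that $g_i\ll f_i$ throughout and that
$$\sup_{G,G',i}\mathsf E_{g_i}\big[(\ell_i^{G'})^2\big]<\infty.$$
Then a continuous profile is achievable if and only if it has a plan. In that case it is achievable uniformly in $G$.

*Proof.* Suppose $t$ is achievable. By Theorem 1, every finite subfamily has a plan, with all variables in $[0,\max t]$. Each constraint is closed and involves finitely many variables. Tychonoff's theorem gives a plan for $\mathcal G$.

Conversely, fix a plan and $\delta>0$. Let $\Delta_k$ be the above metric restricted to experiments of tier at most $k$. We give each stage-$k$ label $\lambda$ a radius $\rho(\lambda)>0$. If $k<K$, we also give it finitely many *children*, which are stage-$(k+1)$ labels extending it, such that
$$\Delta_k(G,\lambda)<3\rho(\lambda)\ \Longrightarrow\ \Delta_{k+1}(G,\lambda')<\rho(\lambda')/2\ \text{ for some child }\lambda'.\tag{11}$$

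To do so, put $\rho=\delta$ at stage $K$ and work backwards. The extensions of $\lambda$ form a compact set. Cover it by finitely many open balls with centers $\lambda'$ in the set and radii $\rho(\lambda')/2$. The environments outside these balls form a compact set, and none of them restricts to $\lambda$. Hence (11) holds for small $\rho(\lambda)$. Finally, cover the stage-1 labels in the same way, and call their centers the children of a root. This yields a finite tree. Let $\rho_*$ be its smallest radius.

Run Algorithm 1 with one CUSUM statistic for each leaf, changing only the selection of labels. From the samples of Step 4(a), compute an estimate $\hat G$. For an $L^1$-totally bounded class, there is an estimator whose $L^1$ error tends to zero in probability uniformly over the class [18]. So we may ensure
$$\Delta_k(\hat G,G)\le\rho_*/(2NK)\tag{12}$$
with probability $1-o(1)$, uniformly in $G$.

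In the $l$th move since the last reset, where $l\le NK$, select $\lambda_1,\dots,\lambda_k$ in order. Keep the previous move's $\lambda_q$ if it exists, its ancestors were kept, and
$$\Delta_q(\hat G,\lambda_q)\le\big(1+l/(NK)\big)\rho(\lambda_q).$$
Otherwise choose a child $\lambda_q$ of $\lambda_{q-1}$ with $\Delta_q(\hat G,\lambda_q)\le\rho(\lambda_q)$, or any child if there is none. The move uses $\lambda_k$.

Theorems 2 and 3 do not depend on how labels are selected. For the delay, suppose that (12) holds in the new moves. By (11), a suitable child always exists. Successive estimates differ by at most $\rho_*/(NK)$ on their common experiments, while each tolerance grows by at least this amount. A label selected in a new move is therefore kept until the alarm. All the new labels are thus restrictions of one leaf $G'$ within $3\delta$ of $G$.

By the Cauchy–Schwarz inequality,
$$\mathsf E_{g_i}[\ell_i^{G'}]\ge I_i(G')-O(\sqrt\delta)$$
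for every leaf $G'$ within $3\delta$ of $G$. Statements (i) and (iii) in the proof of Theorem 4 therefore remain valid for small $\delta$, using the statistics of such leaves. That proof now gives its bound uniformly in $G$, with $t_G$ replaced by the maximum of $t$ within distance $3\delta$. Uniform continuity of $t$ and a diagonal choice of parameters complete the proof. ∎

To state the consequences, let $t^\circ(G)$ be the minimum of $\sum_ku^k$ over pairs $(x^k,u^k)$, $k=1,\dots,K$, that satisfy (P1) for the labels $G^{(k)}$ and
$$\sum_{q=k}^{l}(Cx^q-\beta^0u^q)\le b\qquad(1\le k\le l\le K).\tag{13}$$
We assume that every environment changes the law of some tier-1 experiment, which makes $t^\circ$ finite.

**Corollary 1.** Let $\mathcal G$ be any family with an LFL $\bar G$, where $\{\bar G\}$ satisfies Assumption 1. Then, over feasible policies,
$$\inf_\Psi\ \sup_{G\in\mathcal G}\mathsf{WADD}_G(\Psi)\sim t^\circ(\bar G)\log\gamma.$$
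In particular, $t^\circ(G)$ is the optimal coefficient when $G$ is known.

*Proof.* For the lower bound, apply Theorem 1 to $\{\bar G\}$. On the script without pauses, (P2) is equivalent to (13).

For the upper bound, take an optimal $(x^k,u^k)$. In every round of stage $k$, use counts $x^k$ and duration $u^{k_0+1}+\dots+u^k$. Here $k_0$ is the stage of the preceding round, or $0$ at the start and after a pause. Tier-1 deficits are then at most those of the script without pauses. For any other resource,
$$z_j(h)\le\sum_{k\in W(h)}(Cx^k)_j,$$
so (13) gives (P2). Condition (P3) holds because consecutive rounds without pauses use disjoint ranges of indices.

Run Algorithm 1 for $\{\bar G\}$ with this plan. There is only one label per stage. Under any $G$, the sums in statements (i) and (iii) are stochastically at least as large as under $\bar G$. Hence Theorem 4 holds uniformly over $\mathcal G$. ∎

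**Corollary 2.** Under Assumption 1, suppose that $K=1$ or that all $b_j$ are sufficiently large. Then one family of policies attains $t^\circ(G)$ for every $G$. In the second case,
$$t^\circ(G)=\sum_{k=1}^K\frac{\alpha_{k+1}-\alpha_k}{\max\{I_i(G):\ i\text{ has tier at most }k\}}.$$

*Proof.* If $K=1$, the only incomplete script is the empty one, and the program separates over $G$. Otherwise, let each round continuously use the most informative experiment permitted for its label. Scripts have bounded length, so (P2) holds for large $b$. This plan attains the displayed value, and (P1) shows that no smaller value is possible. ∎

## V. Conclusion

We determined the first-order delay region of QCD with experiment design under battery constraints. It is described by a linear program indexed by the ways in which misleading data and quiet periods can precede the change. The tiered CUSUM algorithm attains every point of the region and never overdraws a resource.

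The result also shows when a designer must choose among post-change laws. If all resources recharge at constant rates, the experiments can be ranked by their true quality, learned from the data, at no first-order cost. If some recharge slowly, resources spent on one apparent change may be missing when a different change occurs, and no policy need be best for all laws. An LFL design remains minimax whenever an LFL exists.

The analysis assumes deterministic recharge and initially full batteries. Random energy arrivals and second-order terms are not treated.
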